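# Prediction Error Estimation of Linear State Space Models for Over-Differenced Processes: The Price of a Zero Initial State

Claude

*Autonomous unpublished manuscript*

**Abstract.** The prediction error method (PEM) starts the inverse of a state space system at zero and minimizes the residual variance. For strictly minimum-phase systems the start is forgotten, and PEM is asymptotically equivalent to Gaussian quasi maximum likelihood estimation (qMLE). Over-differencing puts zeros on the unit circle, and then the start is not forgotten.

We determine what PEM estimates in this situation, for vector processes with spectral zeros of any location and multiplicity. Up to the Gaussian error of qMLE, it estimates a random system obtained from a Riccati equation driven by the unobserved initial state. If the longest Jordan chain on the unit circle has length $d$, the exact rate is $T^{-1/(2d)}$, with an explicit limit. For $d=1$ the limit is a Gaussian variable plus a function of the initial state. For $d\ge2$ it depends on the initial state alone. Estimating the initial state restores the equivalence with qMLE.

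*Keywords:* over-differencing, state space systems, prediction error methods, initial values

## 1. Introduction

Let $y_t\in\mathbb R^s$, $t=1,\dots,T$, be generated by a system of order $n$ in innovation form,
$$y_t=Cx_t+\varepsilon_t,\qquad x_{t+1}=Ax_t+B\varepsilon_t. \tag{1}$$
We call the eigenvalues of $\underline A=A-BC$ the zeros of the system. If they lie inside the unit circle, PEM and qMLE have the same asymptotic distribution (Hannan and Deistler, 1988, Chapter 4). Differencing a co-integrated series, or applying an unnecessary seasonal difference, produces zeros on the circle.

Bauer (2025) proves consistency of canonical variate analysis for such processes. His simulations use qMLE and PEM as benchmarks, and both appear to give Gaussian impulse response estimates at the rate $T^{-1/2}$. This suggests a question: is PEM still a substitute for qMLE after over-differencing, and if not, what does it estimate?

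Existing theory mostly concerns the exact likelihood. Dahlhaus and Pötscher (1989) treat its consistency for vector ARMA models. Davis and Dunsmuir (1996) and Davis and Song (2011) obtain rate-$T$ limit laws for unit roots of scalar moving averages, the latter by treating initial values as auxiliary parameters.

That initial values matter near the unit circle has long been known in practice (Box and Jenkins, 1970). Simulation evidence on over-differencing is given by Plosser and Schwert (1977) and, for fractional models, by Griffin et al. (2020). Dahlhaus (1988) studies the related leakage problem of the Whittle likelihood. The closest work is that of Tanaka and Satchell (1989) and Tanaka (1996), who compare conventions for the initial value in the MA(1) model. We claim no priority for that special case. Beyond it we know of no limit theory for PEM with a wrong initial state and zeros on the circle.

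This paper provides that theory for the global minimizer in the general system (1). The two estimators turn out not to be equivalent, and their difference is an explicit function of $x_1$. At each frequency a single Jordan chain of estimated zeros leaves the circle. It does so in the Butterworth pattern known from the root loci of linear quadratic control (Kwakernaak and Sivan, 1972). The excess prediction loss of PEM is of order $T^{-1/(2d)}$, against almost $T^{-1}$ for qMLE.

## 2. Prediction error methods

Let $\Theta_n$ be the set of systems $\theta=(A_\theta,B_\theta,C_\theta)$ of state dimension $n$ such that $A_\theta$ is stable and $\underline A_\theta=A_\theta-B_\theta C_\theta$ has all eigenvalues in the closed unit disc. No compactness is imposed. The transfer function is
$$k_\theta(z)=I_s+zC_\theta(I_n-zA_\theta)^{-1}B_\theta .$$
For the true system $\theta_\circ=(A,B,C)$ we write $k(z)=\sum_jK_jz^j$. Residuals with starting value $x$ are defined by
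$$e_t(\theta,x)=y_t-C_\theta\hat x_t,\qquad \hat x_{t+1}=\underline A_\theta\hat x_t+B_\theta y_t,\qquad \hat x_1=x. \tag{2}$$
Put $S(\theta,x)=\sum_{t=1}^Te_t(\theta,x)e_t(\theta,x)'$. We compare three estimators.

1. **PEM** minimizes $\det S(\theta,0)$ over $\Theta_n$.
2. **PEM-I** minimizes $\det S(\theta,x)$ over $\Theta_n\times\mathbb R^n$.
3. **qMLE** maximizes the exact Gaussian likelihood over $\Theta_n$ and the innovation variance $\Phi>0$.

Let $P$ be the stationary state variance under $(\theta,\Phi)$, and let $W=\sum_{j<T}(C_\theta\underline A_\theta^j)'\Phi^{-1}C_\theta\underline A_\theta^j$. Up to a constant, minus twice the log likelihood is the minimum, over $x$ in the column space of $P$, of
$$T\log\det\Phi+\operatorname{tr}\Phi^{-1}S(\theta,x)+x'P^+x+\log\det(I_n+PW). \tag{3}$$

**Example 1.** Let $y_t=\varepsilon_t-\varepsilon_{t-1}$ be scalar, with standard normal $\varepsilon_t$. For $A_\theta=0$ and $\underline A_\theta=1-b$,
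$$e_t(\theta,0)=\varepsilon_t-b\sum_{j=1}^{t-1}(1-b)^{j-1}\varepsilon_{t-j}-(1-b)^{t-1}\varepsilon_0 .$$
At the true value $b=0$ the shock $\varepsilon_0$ stays in every residual. For $T^{-1}\ll b\ll1$, the expectation of $S(\theta,0)-T$ given $\varepsilon_0$ is about $Tb/2+\varepsilon_0^2/(2b)$. This is smallest at $b=|\varepsilon_0|/\sqrt T$. The criterion thus accepts a wrong zero in order to damp the transient. ∎

Bauer (2025) computes PEM by local search without restricting the zeros. For the global minimizer the restriction is necessary. In Example 1, with probability bounded away from zero, the polynomial $\sum_{t\le T}y_tz^{t-1}$ has opposite signs at $\pm1/6$ and hence a root $z_0$ between them. The system with $A_\theta=0$ and $\underline A_\theta=1/z_0$ then has $S\le\sum y_t^2/25$. Every system with $|A_\theta|\le1/4$ and $|\underline A_\theta|\le2$ has $S\ge\sum y_t^2/16$. So the unrestricted global minimizer is inconsistent.

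## 3. Asymptotic distribution of the estimates

**Assumption 1.** The system $\theta_\circ\in\Theta_n$ is minimal, and the set $\Lambda$ of eigenvalues of $\underline A$ on the unit circle is not empty. The $\varepsilon_t$, $t\ge1$, are independent and identically distributed, with mean zero, variance $\Omega>0$ and finite moments of all orders. The state $x_1$ is independent of them.

The stationary solution of (1) is the case of main interest. Compared with Bauer (2025), the noise assumption is stronger, while the zeros may have any frequency and multiplicity.

Let $d$ be the size of the largest Jordan block of $\underline A$ belonging to $\Lambda$. For $\lambda\in\Lambda$ let $m_\lambda$ be the algebraic multiplicity and $\Pi_\lambda$ the spectral projection. Let $d_\lambda\le d$ be the smallest integer with $(\underline A-\lambda)^{d_\lambda}\Pi_\lambda x_1=0$. If $d_\lambda\ge1$, put
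$$\xi_\lambda=(\underline A-\lambda)^{d_\lambda-1}\Pi_\lambda x_1,\qquad \sigma_\lambda=|\Omega^{-1/2}C\xi_\lambda| .$$
Since $\xi_\lambda$ is an eigenvector, observability gives $\sigma_\lambda>0$.

Let $\mathcal X$ be the smallest $\underline A$-invariant subspace containing $x_1$. Consider the Riccati equation
$$\Sigma_T=\underline A\Sigma_T\underline A'-D_T\Omega_TD_T'+\frac{x_1x_1'}{T},\qquad \Omega_T=\Omega+C\Sigma_TC',\qquad D_T=\underline A\Sigma_TC'\Omega_T^{-1}. \tag{4}$$
On $\mathcal X$ the pair $(\underline A,x_1)$ is controllable and $(\underline A,C)$ is observable. Hence (4) has a unique solution $\Sigma_T\ge0$ with columns in $\mathcal X$, and $\underline A_T=\underline A-D_TC$ is stable on $\mathcal X$ (Anderson and Moore, 1979, Chapter 4). On $\mathbb R^n/\mathcal X$ it acts like $\underline A$. Therefore
$$\theta_T=(A,\;B+D_T,\;C)\in\Theta_n .$$
This is the innovation form that results if the single shock $x_1$ is spread over the sample as additional state noise of variance $x_1x_1'/T$. All proofs are in the Appendix.

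**Lemma 1.** *For every $x_1$ the following hold as $T\to\infty$.*

*(i) For $\lambda\in\Lambda$, exactly $m_\lambda-d_\lambda$ eigenvalues of $\underline A_T$ equal $\lambda$. Another $d_\lambda$ are*
$$\lambda\big(1+\rho_\lambda\omega_l+O(\rho_\lambda^2)\big),\qquad \rho_\lambda=\Big(\frac{\sigma_\lambda^2}{T}\Big)^{1/(2d_\lambda)},\qquad \omega_l=-\exp\Big(\frac{i\pi(2l-1-d_\lambda)}{2d_\lambda}\Big), \tag{5}$$
*for $l=1,\dots,d_\lambda$. The remaining eigenvalues converge to the stable eigenvalues of $\underline A$.*

*(ii) $T^{1/(2d)}D_T\to\beta(x_1)$, where*
$$\beta(x_1)=\frac1{\sin(\pi/(2d))}\sum_{\lambda:\,d_\lambda=d}\lambda\,\sigma_\lambda^{1/d-2}\,\xi_\lambda\xi_\lambda^*C'\Omega^{-1}. \tag{6}$$

To describe the Gaussian part of the error, let $\dot k$ range over the directional derivatives of $k_\theta$ at $\theta_\circ$. Let $\mathcal T$ be the linear space of those functions $k^{-1}\dot k$ that have no pole on the unit circle. Choose a basis $(\varphi^{(a)})$ of $\mathcal T$ that is orthonormal for $(\varphi,\chi)=\sum_j\operatorname{tr}(\Omega^{-1}\varphi_j\Omega\chi_j')$, and define
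$$N_a=\frac1{\sqrt T}\sum_{t=2}^T\varepsilon_t'\Omega^{-1}\sum_{i=1}^{t-1}\varphi^{(a)}_i\varepsilon_{t-i},\qquad \sum_jZ_{j,T}z^j=k(z)\sum_aN_a\varphi^{(a)}(z). \tag{7}$$
By the martingale central limit theorem the $N_a$ are asymptotically independent and standard normal. So the $Z_{j,T}$ converge jointly to Gaussian matrices $Z_j$. Their covariance is the one given by the usual information formula when the unit zeros and their directions are known.

**Theorem 1.** *Under Assumption 1 the three estimators exist with probability tending to one. For every $j\ge1$ their impulse response estimates satisfy*
$$\hat K_j=CA^{j-1}(B+D_T)+T^{-1/2}Z_{j,T}+o_P(T^{-1/2})\qquad\text{for PEM}, \tag{8}$$
$$\hat K_j=CA^{j-1}B+T^{-1/2}Z_{j,T}+o_P(T^{-1/2})\qquad\text{for PEM-I and qMLE}. \tag{9}$$

The main statement is (8); (9) supplies the benchmark and the remedy. Combining (8) with Lemma 1 gives the limit law.

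**Corollary 1.** *For PEM, with $Z_j$ independent of $x_1$,*
$$\sqrt T(\hat K_j-K_j)\xrightarrow{d}Z_j+CA^{j-1}\beta(x_1)\quad\text{if }d=1,$$
$$T^{1/(2d)}(\hat K_j-K_j)\xrightarrow{P}CA^{j-1}\beta(x_1)\quad\text{if }d\ge2 .$$

These rates are exact. Indeed, $\beta(x_1)\ne0$ whenever $d_\lambda=d$ for some $\lambda$, and then $CA^{j-1}\beta(x_1)\neq0$ for some $j\le n$. For the stationary solution this event has positive probability, because $x_1$ has a nonsingular variance. It has probability one if $\varepsilon_t$ has a density.

**Example 1 (continuation).** Here $\sqrt T(\hat K_1+1)\xrightarrow{d}Z+|\varepsilon_0|$ with $Z$ standard normal, which is a skew-normal law. Its second moment is twice that of the qMLE limit. A nominal 95% interval based on the qMLE variance has asymptotic coverage 83.4%.

For $y_t=\Delta^d\varepsilon_t$ with $d\ge2$ we get $\sigma_1=|\Delta^{d-1}\varepsilon_0|$, and so
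$$T^{1/(2d)}(\hat K_1+d)\xrightarrow{P}\frac{|\Delta^{d-1}\varepsilon_0|^{1/d}}{\sin(\pi/(2d))}.$$
To first order the error is decided before the sample begins. ∎

Next we consider the zeros and the quality of prediction. Define
$$R(\theta)=\sum_{j<T}\big|\Omega^{-1/2}(k_\theta^{-1}k-I_s)_j\,\Omega^{1/2}\big|^2 ,$$
where $|\cdot|$ is the Frobenius norm and the subscript $j$ denotes the coefficient of $z^j$. This is the standardized excess mean squared error of the one-step prediction at time $T$, for an independent series started at state zero.

**Theorem 2.** *Let Assumption 1 hold, condition on $x_1$, and let $a<1$.*

*(i) For PEM, the $m_\lambda$ estimated zeros near $\lambda\in\Lambda$ can be numbered so that*
$$\hat\mu_l=\lambda\big(1+\rho_\lambda\omega_l+o_P(\rho_\lambda)\big)\quad(l\le d_\lambda),\qquad \hat\mu_l=\lambda+o_P(T^{-a})\quad(l>d_\lambda).$$
*For PEM-I and qMLE all $m_\lambda$ of them are $\lambda+o_P(T^{-a})$.*

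*(ii) For PEM,*
$$T^{1/(2d)}R(\hat\theta)\xrightarrow{P}\frac{2d-1}{2d\,\sin(\pi/(2d))}\sum_{\lambda:\,d_\lambda=d}\sigma_\lambda^{1/d}.$$
*For PEM-I and qMLE, $R(\hat\theta)=o_P(T^{-a})$.*

In particular, PEM splits a double zero at one into a complex pair. If $d_\lambda=m_\lambda$ for all $\lambda$, every unit zero moves inside the circle. The restriction on the zeros is then inactive, and PEM is also a local minimizer of the unrestricted criterion.

In the model of Bauer (2025), $c$ linear combinations are over-differenced: $M_c'y_t=\Delta u_t$ with $u_t=M_c'\tilde k(L)\varepsilon_t$ and $\tilde k$ strictly minimum-phase. There $\Lambda=\{1\}$, $d=1$ and $m_1=c$. Taking the residue of $k^{-1}(z)C(I_n-zA)^{-1}x_1$ at $z=1$ gives
$$\sigma_1=|\Omega^{-1/2}\tilde k(1)^{-1}M_cu_0| .$$
Whatever the co-integrating rank, exactly one zero moves when $u_0\ne0$, and it moves by $\sigma_1/\sqrt T$. Its displacement measures the equilibrium error $u_0$ that differencing removed from the data.

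## 4. A test example

We ran no new simulations, but the limits can be evaluated for the design of Bauer (2025). It has $A=\operatorname{diag}(0.7,0.2)$, $B=\Omega=I_2$ and $C=A-I_2$, so that $\underline A=I_2$. Under a stationary Gaussian start,
$$g=Cx_1\sim\mathcal N\big(0,\operatorname{diag}(3/17,\,2/3)\big),\qquad C\beta(x_1)=gg'/|g| .$$
The Gaussian term $Z_1$ is that of least squares in the undifferenced autoregression, and $\mathbb E|Z_1|^2=2(0.51+0.96)=2.94$. PEM adds $\mathbb E|g|^2\approx0.84$, an increase of 29%.

In the $(1,1)$ entry the added term is $g_1^2/|g|$. Its second moment is below $0.18$, against a Gaussian variance of $0.51$. This is compatible with the reported densities of that entry looking normal.

The trace of the estimated $\underline A$ separates the methods more clearly. By Theorem 2, $\sqrt T(2-\operatorname{tr}\hat{\underline A})$ tends to $0$ for qMLE and to $|g|$ for PEM. For PEM, concentration at $2$ on this scale therefore requires $x_1=0$. Bauer (2025) reports concentration for both methods, but does not state how the series were started.

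## 5. Conclusions

For over-differenced data the zero initial state of PEM is a first-order specification error. With simple zeros it adds a random bias as large as the standard error, so the usual intervals are invalid. With multiple zeros it lowers the rate to $T^{-1/(2d)}$. In both cases the excess prediction loss is of order $T^{-1/(2d)}$.

Adding the initial state to the parameters removes these effects and requires no knowledge of the zeros. Our results assume a known order and independent innovations with all moments. For the zeros that stay at the circle we give a rate but no limit law.

## Appendix

We fix $x_1$. By independence, convergence in probability for each value of $x_1$ implies unconditional convergence. Put $\delta=T^{-1/(2d)}$.

Sequences are identified with power series, so that $Y=\sum_{t\ge1}y_tz^{t-1}$ and $E=\sum_{t\ge1}\varepsilon_tz^{t-1}$. For power series $a,b$ put
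$$[a,b]=\sum_{j<T}a_jb_j',\qquad \|a\|_m^2=\sum_{j<m}|a_j|^2 .$$
The symbols $\|a\|_{L^2}$ and $\|a\|_\infty$ denote norms on the unit circle.

We write $\lesssim$ for inequalities up to a constant. We write $X\prec b$ if, for every $\epsilon>0$, with probability tending to one, $|X|\le T^\epsilon b$ holds simultaneously for all indices involved. A term is *negligible* if it is $O(T^{-K})$ for every $K$.

With $w=C(I-z\underline A)^{-1}x_1$, the identity $k(z)C(I-z\underline A)^{-1}=C(I-zA)^{-1}$ gives $Y=k(E+w)$.

### Proof of Lemma 1

**Factorization.** Put $\ell=I+zC(I-z\underline A)^{-1}D_T$. Then $k_{\theta_T}=k\ell$. The return difference identity for (4) reads $\Omega+ww^*/T=\ell\,\Omega_T\ell^*$ on the circle. Define
$$U=\ell^{-1}=I-zC(I-z\underline A_T)^{-1}D_T,\qquad \eta=Uw=C(I-z\underline A_T)^{-1}x_1,\qquad F=[\,U\Omega^{1/2},\ T^{-1/2}\eta\,].$$
These functions are stable, because $x_1$ and the columns of $D_T$ lie in $\mathcal X$. The identity and its integral over the circle give
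$$FF^*=\Omega_T,\qquad \sum_{j\ge1}U_j\Omega U_j'+\frac1T\sum_{j\ge0}\eta_j\eta_j'=C\Sigma_TC'. \tag{A.1}$$

Let $q$ and $q_T$ be the determinants of $I-z\underline A$ and $I-z\underline A_T$ on $\mathcal X$. Then $\det\ell=q_T/q$. With $f(z)=w(1/z)'\Omega^{-1}w(z)$, taking determinants gives
$$\frac{\det\Omega_T}{\det\Omega}\cdot\frac{q_T(z)q_T(1/z)}{q(z)q(1/z)}=1+\frac{f(z)}T. \tag{A.2}$$
Near $z=\bar\lambda$ the leading term of $w$ is $\bar\lambda^{d_\lambda-1}C\xi_\lambda(1-\lambda z)^{-d_\lambda}$. Hence, for $d_\lambda\geq1$,
$$f(\bar\lambda e^{-\zeta})=\sigma_\lambda^2(-\zeta^2)^{-d_\lambda}(1+O(\zeta)). \tag{A.3}$$

**Orders of magnitude.** Neither $q$ nor $q_T$ vanishes in the open disc. By Jensen's formula, $\log(\det\Omega_T/\det\Omega)$ is the mean of $\log(1+f/T)$ over the circle. By (A.3) this mean is $O(\delta)$. Thus $C\Sigma_TC'=O(\delta)$, and (A.1) yields
$$\|U-I\|_{L^2}^2+T^{-1}\|\eta\|_{L^2}^2=O(\delta). \tag{A.4}$$

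The coefficients $C\underline A^{j-1}D_T$, $j\le n$, of $\ell=U^{-1}$ are therefore $O(\delta^{1/2})$. By observability, $D_T=O(\delta^{1/2})$. Now (4) gives $\Sigma_T-\underline A\Sigma_T\underline A'=O(\delta)$, so $C\underline A^j\Sigma_T(C\underline A^j)'=O(\delta)$ for $j<n$. Observability gives $\Sigma_T=O(\delta)$. Returning to (4),
$$D_T=O(\delta),\qquad \Sigma_T-\underline A\Sigma_T\underline A'=O(\delta^2). \tag{A.5}$$

**Part (i).** The space $\mathcal X$ is cyclic, so $\bar\lambda$ is a root of $q$ of multiplicity $d_\lambda$. Since $D_T\to0$, exactly $d_\lambda$ roots of $q_T$ tend to $\bar\lambda$. They lie outside the closed disc, and by (A.2) they solve $f=-T$.

By (A.3), this equation has exactly $2d_\lambda$ solutions near $\zeta=0$. They are simple and equal $\rho_\lambda\omega+O(\rho_\lambda^2)$, where $(-\omega^2)^{d_\lambda}=-1$. Those with negative real part correspond to $\omega_1,\dots,\omega_{d_\lambda}$, which proves (5). The eigenvalues on $\mathbb R^n/\mathcal X$ are unchanged.

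**Part (ii).** Let $\Sigma$ be a limit point of $\Sigma_T/\delta$. Write $\Sigma=VV'$ with $V$ of full column rank. By (A.5), $\underline AV=VQ$ for an orthogonal matrix $Q$. Diagonalizing $Q$ shows that $\Sigma$ is a sum of terms $rr^*$, where each $r$ is an eigenvector in the complexification of $\mathcal X$ with eigenvalue in $\Lambda$. Eigenspaces in a cyclic space are one-dimensional. Hence $\Sigma=\sum_\lambda s_\lambda\xi_\lambda\xi_\lambda^*$ with $s_\lambda\ge0$.

The sum of the eigenvalues of $\underline A-D_TC$ near $\lambda$ is $m_\lambda\lambda-\operatorname{tr}(\Pi_\lambda D_TC)+O(|D_T|^2)$ (Kato, 1966, Chapter II). Along the subsequence, $D_T/\delta\to\underline A\Sigma C'\Omega^{-1}$, so $\operatorname{tr}(\Pi_\lambda D_TC)/\delta\to\lambda s_\lambda\sigma_\lambda^2$. Compare this with (5), using $\sum_l\omega_l=-1/\sin(\pi/(2d_\lambda))$. We find
$$s_\lambda=\sigma_\lambda^{1/d-2}/\sin(\pi/(2d))\ \text{ if }d_\lambda=d,\qquad s_\lambda=0\ \text{ otherwise}. \tag{A.6}$$
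The limit point is thus unique, and (6) follows. ∎

### Uniform bounds for the residuals

We treat two cases together. Each has a reference system $\theta_*$, with transfer function $k_*$, and a reference residual $e$.

- *Case P (PEM).* Here $\theta_*=\theta_T$, $\Omega_*=\Omega_T$ and $e=e(\theta_T,0)=UE+\eta$.
- *Case I (PEM-I, qMLE).* Here $\theta_*=\theta_\circ$, $\Omega_*=\Omega$ and $e=e(\theta_\circ,x_1)=E$. We set $U=I$ and $\eta=0$.

In both cases $FF^*=\Omega_*$ and (A.4) hold. Every competing residual has the form
$$e+\psi e+h,\qquad \psi=k_\theta^{-1}k_*-I,\qquad \psi_0=0.$$
In case P, $h=0$. In case I, $h=k_\theta^{-1}kw-C_\theta(I-z\underline A_\theta)^{-1}x$.

Let $\mathcal R(r)$ consist of the real rational functions with denominator $\prod_{i=1}^N(1-\mu_iz)$, $|\mu_i|\le r$, and numerator of degree less than $N$. Throughout, $N$ is bounded in terms of $n$. The functions $\psi$ and $h$ lie in $\mathcal R(1)$ and have a common denominator.

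For $g\in\mathcal R(r)$ with $r\ge1/2$, the numerator coefficients are $\lesssim\|g\|_N$. Therefore
$$|g_j|\lesssim(j+1)^Nr^j\|g\|_N. \tag{A.7}$$
For $r<1$, expand $g$ in the orthonormal Takenaka–Malmquist functions (Heuberger et al., 2005)
$$\frac{\sqrt{1-|\mu_i|^2}}{1-\mu_iz}\prod_{l<i}\frac{z-\bar\mu_l}{1-\mu_lz}.$$
The Cauchy–Schwarz inequality then gives
$$|g(z)|^2\le\|g\|_{L^2}^2\sum_i\frac{1-|\mu_i|^2}{|1-\mu_iz|^2},\qquad|z|\le1. \tag{A.8}$$

By Lemma 1, $F\in\mathcal R(1-cT^{-1/2})$ for some $c>0$. So the coefficients of $U$ and $\eta$ beyond lag $T^{1/2+\epsilon}$ are negligible. Also $\|U\|_\infty\lesssim1$ and $\|\eta\|_\infty\lesssim\sqrt T$. Put $J=\lceil\log^2T\rceil$.

**Lemma 2.** *Let a row vector $\psi$ and a scalar $h$ range over $\mathcal R(1)$ with a common denominator, with $h=0$ in case P. Put $v=\psi e+h$ and $\nu^2=T\|\psi\|_T^2+\|h\|_T^2$. Then:*

*(a) $\nu\prec\|v\|_T$;*

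*(b) $[z^iv,z^je]-T\psi_{j-i}\Omega_*\prec\nu$ for $0\le i,j\le J$, where $\psi_l=0$ for $l<0$;*

*(c) $[e,z^je]-[E,z^jE]\prec(T\delta)^{1/2}$ for $1\le j\le J$.*

*Proof.* Stack $\varepsilon_1,\dots,\varepsilon_T$ into a vector $\boldsymbol\varepsilon$. Two applications of Burkholder's inequality show that every $L^p$ norm of the centred form $\boldsymbol\varepsilon'M\boldsymbol\varepsilon+b'\boldsymbol\varepsilon$ is $\lesssim|M|+|b|$ (compare Whittle, 1960). Call $|M|+|b|$ the *size* of the form. Multiplication by $g$ acts on the first $T$ coefficients as a Toeplitz matrix. Its operator norm is at most $\|g\|_\infty$, and its Frobenius norm is at most $\sqrt T\|g\|_T$.

Pointwise size bounds become uniform bounds as follows. On the set $\nu=1$ the numerators and the $\mu_i$ are bounded. The first $T$ coefficients are Lipschitz in these parameters with constant $T^{O(1)}$. Every subset therefore has a $T^{-K}$-net with $T^{O(1)}$ points. On the event $\max_{t\le T}|\varepsilon_t|\le T$, all forms below are Lipschitz with constant $T^{O(1)}$. Markov's inequality with large $p$ and a union bound now give the corresponding $\prec$ bound for the centred forms.

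*(a)* Fix $\gamma\in(0,1/2)$ and put $r=1-T^{\gamma-1}$. We move the poles away from the circle with the filter
$$\pi(z)=\prod_i\frac{1-\mu_iz}{1-r\mu_iz}.$$
Each factor has $\ell^1$ norm at most $2$. The first $T$ coefficients of its inverse have $\ell^1$ norm at most $1+T^\gamma$. Put $\tilde\psi=\pi\psi$, $\tilde h=\pi h$ and $\tilde v=\pi v$, and define $\tilde\nu$ accordingly. Then
$$\|\tilde v\|_T\le2^N\|v\|_T,\qquad \nu\le(1+T^\gamma)^N\tilde\nu .$$

The functions $\tilde\psi$ and $\tilde\psi F$ lie in $\mathcal R(r)$. By (A.7), their tails beyond lag $T/2$ are negligible relative to their norms. Since $h=0$ or $\eta=0$, and since $FF^*=\Omega_*$,
$$\mathbb E\|\tilde v\|_T^2\ge\tfrac T2\|\tilde\psi F\|_{T/2}^2+\|\tilde h\|_T^2\gtrsim\tilde\nu^2 .$$
Write the first $T$ coefficients of $\tilde v$ as $H\boldsymbol\varepsilon+b$. Then $|H|+|b|\lesssim\tilde\nu$. By (A.8),
$$\|H\|_{op}\lesssim\|\tilde\psi\|_\infty\lesssim(1-r)^{-1/2}\|\tilde\psi\|_{L^2}\lesssim T^{-\gamma/2}\tilde\nu .$$
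So $\|\tilde v\|_T^2$ has size $\lesssim T^{-\gamma/2}\tilde\nu^2$. With probability tending to one, therefore, $\|\tilde v\|_T\gtrsim\tilde\nu$ uniformly. As $\gamma$ is arbitrary, (a) follows.

*(b)* The pointwise calculation does not use rationality. We may therefore absorb $z^i$ into $(\psi,h)$, take $i=0$, and truncate $\psi$ at lag $T$.

The quadratic part of $[v,z^je]$ has size $\lesssim\sqrt T\|\psi U\|_{L^2}\|U\|_\infty\lesssim\nu$. The linear part $[\psi\eta+h,z^jUE]$ has size $\lesssim\|\psi\|_{L^2}\|\eta\|_\infty+\|h\|_T\lesssim\nu$. The coefficients of the other linear part, $[\psi UE,z^j\eta]$, are cross-correlations of $\psi U$ with the truncation of $z^j\eta$ at lag $T$. That truncation has supremum norm $\lesssim\sqrt T$, so this size is also $\lesssim\nu$.

The mean is
$$\mathbb E[v,z^je]=T\sum_{l<T}(\psi F)_lF_{l-j}'-\sum_{l<T}l\,(\psi U)_l\Omega U_{l-j}'. \tag{A.9}$$
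Extending the first sum to all $l$ changes it by a negligible multiple of $\nu$. By $FF^*=\Omega_*$, the first term then equals $T\psi_j\Omega_*$. The second term is
$$\lesssim\|\psi\|_{L^2}\Big(\sum_l l^2|U_{l-j}|^2\Big)^{1/2}\prec\sqrt T\|\psi\|_{L^2}\le\nu .$$

*(c)* We have $e-E=(U-I)E+\eta$. So the difference in (c) has size $\lesssim\sqrt T\|U-I\|_{L^2}+\|\eta\|_{L^2}\lesssim(T\delta)^{1/2}$, by (A.4). By (A.9) with $\psi=I$, its mean is $-\sum_llU_l\Omega U_{l-j}'$ up to a negligible term. By (A.4) this is $\prec\delta^{1/2}+T^{1/2}\delta$. ∎

### Proof of Theorem 1

**Step 1: a global bound.** Consider all parameter values at which the criterion is no larger than at the reference point. For qMLE the reference point is $(\theta_\circ,[E,E]/T,x_1)$.

The last two terms of (3) are nonnegative, and at the reference point they are $O_P(\log T)$. The first two terms are at least $T\log\det(S/T)+Ts$, with equality at the reference point. So for all three estimators these parameter values satisfy
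$$\log\det S\le\log\det[e,e]+O_P(T^{-1}\log T). \tag{A.10}$$

Lemma 2(b), applied to constant $\psi$, gives $[e,e]/T-\Omega_*\prec T^{-1/2}$. Now let $v=\psi e+h$ be the vector of residual differences. Since $\psi_0=0$, parts (a) and (b) give $[a'v,e]\prec\|a'v\|_T$, uniformly in $a\in\mathbb R^s$. Hence, for every $\epsilon>0$ and with probability tending to one,
$$S=[e+v,e+v]\ \ge\ [e,e]+\tfrac12[v,v]-T^\epsilon I .$$
Combine this with (A.10) and the inequality $\det(S_0+S_1)\ge\det S_0\,(1+\operatorname{tr}S_0^{-1}S_1)$ for $S_0>0$, $S_1\ge0$. We obtain $\|v\|_T\prec1$, and by (a),
$$\|\psi\|_T\prec T^{-1/2},\qquad\|h\|_T\prec1,\qquad S-[e,e]\prec1. \tag{A.11}$$

For qMLE, the first two terms of (3) now exceed their minimum over $\Phi$ by an amount $\prec1$. Thus $\Phi-S/T\prec T^{-1/2}$. For the other two estimators put $\Phi=S/T$. In all cases $\Phi-\Omega\prec\delta$.

**Step 2: local coordinates and existence.** By (A.11), the first $2n$ impulse response coefficients of $k_\theta=k_*(I+\psi)^{-1}$ differ from those of $k_*$ by $\prec T^{-1/2}$. Near a minimal system, a realization can be chosen as a smooth function of these coefficients (Hannan and Deistler, 1988, Chapter 2). A further smooth change of basis gives
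$$\underline A_\theta=\operatorname{diag}(\underline A_u,\underline A_{st}).$$
Here the eigenvalues of $\underline A_u$ are near $\Lambda$, and $\underline A_{st}$ is stable and possibly empty. Write $\vartheta=(\underline A_u,B_u,C_u,\underline A_{st},B_{st},C_{st})$. Then
$$\vartheta-\vartheta_*\prec T^{-1/2},\qquad \vartheta_*-\vartheta_\circ=O(\delta).$$
In case I, the bound on $h$ and observability also give $x\prec1$.

With probability tending to one, the sublevel set of Step 1 is therefore represented in a compact set on which the criterion is continuous. So a global minimizer exists. From now on, hats refer to any such minimizer.

**Step 3: the error is close to $\mathcal T$.** Let $K_i^*$ be the coefficients of $k_*$. Multiplying out $k_\theta^{-1}k_*$ gives, for $j\ge1$,
$$\psi_j=C_u\underline A_u^{j-1}G+\psi_j^{st},\qquad G=-\sum_{i\ge0}\underline A_u^{-i}B_uK_i^*,$$
$$\psi_j^{st}=K_j^*+\sum_{i\ge j}C_u\underline A_u^{j-1-i}B_uK_i^*-\sum_{i<j}C_{st}\underline A_{st}^{j-1-i}B_{st}K_i^* .$$
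Regard these as functions of $(\vartheta,\vartheta_*)$ near $(\vartheta_\circ,\vartheta_\circ)$. They are analytic. Moreover $\psi_j^{st}$ and its first two derivatives are $O(\varrho^j)$, where $\varrho<1$ is smaller than the moduli of the eigenvalues of $\underline A_u$.

If $\vartheta=\vartheta_*$, then $\psi=0$. Observability of $(\underline A_u,C_u)$ then forces $G=0$, and so $\psi^{st}=0$. Let $L^G$ and $L^{st}$ be the derivatives with respect to $\vartheta$ at $(\vartheta_\circ,\vartheta_\circ)$. Taylor's formula gives
$$\hat G-L^G(\hat\vartheta-\vartheta_*)\prec\delta T^{-1/2},\qquad \hat\psi_j^{st}-L_j^{st}(\hat\vartheta-\vartheta_*)\prec\varrho^j\delta T^{-1/2}. \tag{A.12}$$

In particular $\|\hat\psi^{st}\|_T\prec T^{-1/2}$. By (A.11) and observability,
$$\sum_{j<T/2}|\hat{\underline A}_u^j\hat G|^2\prec T^{-1}.$$
Apply (A.8) at $z=0$ to $g=(I-rz\hat{\underline A}_u)^{-1}\hat G$, with $r=1-T^{-1/2}$. By (A.7) and the last display, $\|g\|_{L^2}^2\prec T^{-1}$. Furthermore,
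$$\sum_i(1-|\mu_i|^2)\le-2\log|\det(r\hat{\underline A}_u)|\prec\delta .$$
Hence $\hat G\prec(\delta/T)^{1/2}$.

By (A.12), $\hat\vartheta-\vartheta_*$ is at distance $\prec(\delta/T)^{1/2}$ from some $\dot\vartheta\in\ker L^G$. In such a direction $-k^{-1}\dot k=L^{st}\dot\vartheta$, whose coefficients decay exponentially. So $\tau=L^{st}\dot\vartheta$ belongs to $\mathcal T$, and $\tau\prec T^{-1/2}$. Since $|\hat{\underline A}_u^j|\lesssim(j+1)^n$,
$$\hat\psi_j-\tau_j\prec(\delta/T)^{1/2},\qquad 1\le j\le J. \tag{A.13}$$

**Step 4: first-order conditions.** Call a direction *free* if it leaves $\underline A_u$, $B_u$, $x$ and $\Phi$ fixed. Small moves in a free direction stay in $\Theta_n$, with either sign. The derivative of the criterion at the minimizer therefore vanishes in these directions.

In a free direction, (2) gives
$$\dot e_t=-\dot C\hat x_t-C_{st}\dot x_{st,t},\qquad \dot x_{st,t+1}=\underline A_{st}\dot x_{st,t}+\dot{\underline A}_{st}\hat x_{st,t}+\dot B_{st}y_t,\qquad \dot x_{st,1}=0 .$$
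Here $y_t=C_\theta\hat x_t+e_t$ and $\hat x_{t+1}=A_\theta\hat x_t+B_\theta e_t$, where $e_t=e_t(\theta,x)$. This is a stable system driven by the residuals. So
$$\dot e=\varphi\,e(\theta,x)+\chi x,\qquad \varphi=-k_\theta^{-1}\dot k_\theta ,$$
where the coefficients of $\varphi$ and $\chi$ decay exponentially and are smooth in $\vartheta$.

At $\vartheta_\circ$ these functions $\varphi$ lie in $\mathcal T$, and they exhaust it. To see this, let $\varphi=-k^{-1}\dot k\in\mathcal T$ arise from an arbitrary direction. The derivative of $k_\theta^{-1}$ is then $\varphi k^{-1}$. Up to exponentially decaying terms, its coefficients are $-\tilde C\underline A_u^{j-1}B_u$, where $\tilde C=\sum_i\varphi_iC_u\underline A_u^{-i}$. So the derivative of $C_u\underline A_u^{j-1}B_u$, minus $\tilde C\underline A_u^{j-1}B_u$, tends to zero. This difference is a finite sum of terms $j^l\lambda^j$ with $|\lambda|=1$, and hence it vanishes identically. Replacing $(\dot{\underline A}_u,\dot B_u,\dot C_u)$ by $(0,0,\tilde C)$ gives a free direction with the same $\varphi$.

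For qMLE we must also differentiate the last two terms of (3). Near $\vartheta_\circ$, $P$ is smooth and positive definite, so the derivative of $x'P^{-1}x$ is $\prec1$. In a free direction, observability gives, for every vector $a$,
$$|a'\dot Wa|\lesssim\sum_{j<T}|\underline A_\theta^ja|^2\lesssim a'Wa .$$
Thus $\log\det(I+PW)=\log\det P+\log\det(P^{-1}+W)$ has a bounded derivative.

Let $\hat e=e+\hat v$ be the fitted residuals. In case I, $[\hat e,\hat\chi\hat x]\prec1$, because $\hat x\prec1$ and $\max_{j<T}|\hat e_j|\prec1$. In case P this term is absent. For all three estimators, therefore,
$$\sum_{j=1}^J\operatorname{tr}\big(\hat\Phi^{-1}[\hat e,z^j\hat e]\,\hat\varphi_j'\big)\prec1, \tag{A.14}$$
the terms with $j>J$ being negligible.

By Lemma 2(b) and (A.11), for $1\le j\le J$,
$$[\hat v,z^je]-T\hat\psi_j\Omega_*\prec1,\qquad [e,z^j\hat v]\prec1,\qquad [\hat v,z^j\hat v]\prec1 .$$
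Together with Lemma 2(c) and (A.13), this gives
$$T^{-1}[\hat e,z^j\hat e]-T^{-1}[E,z^jE]-\tau_j\Omega\prec(\delta/T)^{1/2}.$$
Each of the three terms on the left is $\prec T^{-1/2}$. Replacing $\hat\Phi$ and $\hat\varphi$ in (A.14) by their values at the true system therefore causes, after division by $T$, an error $\prec\delta T^{-1/2}$. Choosing the free directions that yield the $\varphi^{(a)}$, we obtain
$$T^{-1/2}N_a+(\tau,\varphi^{(a)})\prec(\delta/T)^{1/2}.$$
Thus $\tau=-T^{-1/2}\sum_aN_a\varphi^{(a)}+o_P(T^{-1/2})$. Finally, coefficient by coefficient,
$$\hat k=k_*(I+\hat\psi)^{-1}=k_*-k\tau+o_P(T^{-1/2}).$$
This is (8) in case P and (9) in case I. ∎

### Proof of Theorem 2

**Part (i).** Let $b=T^{-a}$ with $0<a<1$. Put $z=\bar\lambda/(1+b\zeta)$ for $\zeta\in\{1,\dots,m_\lambda\}$. By (A.11), the Cauchy–Schwarz inequality and (A.7), $\hat\psi(z)\prec(Tb)^{-1/2}$. Hence
$$\det k_*(z)/\det\hat k(z)\xrightarrow{P}1 .$$
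We have $\det k_\theta=\det(I-z\underline A_\theta)/\det(I-zA_\theta)$. By consistency, the factors from the poles and from the zeros away from $\lambda$ have ratios tending to one.

Write the zeros near $\lambda$ of $\hat\theta$ and $\theta_*$ as $\lambda(1+b\hat\zeta_l)$ and $\lambda(1+b\zeta_l^*)$. It follows that
$$\prod_{l=1}^{m_\lambda}\frac{\zeta-\hat\zeta_l}{\zeta-\zeta_l^*}\xrightarrow{P}1,\qquad\zeta=1,\dots,m_\lambda. \tag{A.15}$$
A monic polynomial of degree $m$ depends continuously on its values at $m$ given points, and so do its roots.

In case P with $d_\lambda\ge1$, first take $a=1/(2d_\lambda)$. By Lemma 1 the $\zeta_l^*$ converge to the points $\sigma_\lambda^{1/d_\lambda}\omega_l$ and to $m_\lambda-d_\lambda$ zeros. By (A.15) the $\hat\zeta_l$ have the same limits.

Next take $a\in(1/2,1)$. For $l\le d_\lambda$ we have just shown that $\hat\zeta_l/\zeta_l^*\xrightarrow{P}1$, and now $|\zeta_l^*|\to\infty$. These factors therefore drop out of (A.15). The remaining $\zeta_l^*$ are zero, so the remaining $\hat\zeta_l$ tend to zero. In case I, or if $d_\lambda=0$, all $\zeta_l^*$ are zero and the last argument applies directly.

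**Part (ii).** We have $\hat k^{-1}k-I=(U-I)+\hat\psi U$ and $\|\hat\psi U\|_T\prec T^{-1/2}$. In case I, $U=I$ and the claim follows.

In case P it remains to evaluate, by (A.1),
$$\|\Omega^{-1/2}(U-I)\Omega^{1/2}\|_{L^2}^2=\operatorname{tr}(\Omega^{-1}C\Sigma_TC')-T^{-1}\|\Omega^{-1/2}\eta\|_{L^2}^2 .$$
Put $\kappa=\sum_{d_\lambda=d}\sigma_\lambda^{1/d}/\sin(\pi/(2d))$. By (A.6), the first term is $\delta\kappa+o(\delta)$.

On the circle,
$$T^{-1}\eta^*\Omega_T^{-1}\eta=T^{-1}w^*(\Omega+ww^*/T)^{-1}w=\frac f{T+f}.$$
By (A.3) and dominated convergence, the mean of this function is
$$\delta\sum_{d_\lambda=d}\frac{\sigma_\lambda^{1/d}}{2\pi}\int_{\mathbb R}\frac{du}{1+u^{2d}}+o(\delta)=\frac{\delta\kappa}{2d}+o(\delta).$$
Since $\Omega_T\to\Omega$, this is also the value of the second term. Subtracting gives the limit $(1-1/(2d))\kappa$. ∎
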